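# Maximum Convergence Rate of Stationary Hessian-Preconditioned Distributed Optimization under Large Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marelli, Xu, Fu and Huang tuned a distributed Newton method to a local rate of about $\sqrt{\lambda_2}$, where $\lambda_2$ is the second eigenvalue of the consensus matrix. We determine how far methods of this kind can be improved. We consider all methods, of any memory, that are linear and time invariant in the local gradients preconditioned by the global Hessian. They use one gradient evaluation and one exchange per iteration, and are tuned only to bounds on the network mixing and on the heterogeneity of the local Hessians. Let $\rho$ be the optimal rate of consensus alone. Once the heterogeneity bound exceeds an absolute constant, the infimum of the worst-case rates on quadratic problems is exactly $\rho^{\theta}$, where $\theta$ solves an explicit equation depending only on $\rho$. The exponent exceeds $1/2$ and is at most $0.7420\ldots$, the root of $\tan(\pi\theta/2)=\pi\theta$. It approaches these values on fast and slow networks, respectively. For every heterogeneity bound, we construct Hessian-tracking methods whose local rates come arbitrarily close to $\rho^\theta$, also for smooth nonconvex local functions. Their memory is logarithmic in the heterogeneity, which is necessary within the class.

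## I. Introduction

In distributed optimization, the nodes of a network minimize the average of their private functions by exchanging messages with their neighbors. Newton methods remove the conditioning of this average from the local convergence rate. Two obstacles remain: the network mixes information at a finite speed, and the local Hessians differ from the global one. We study how much speed must be lost to them. The answer depends on the type of method, and two distinctions matter.

The first concerns the use of curvature. Newton–Raphson consensus [2] multiplies the iterates by the *local* Hessians before averaging. Other methods average the gradients and use an estimate of the *global* Hessian as a preconditioner. Marelli, Xu, Fu and Huang [1] proposed such a method with the aim of maximizing convergence speed. Under an approximation that removes the heterogeneity, and for real $\lambda_2$, their step size is $1-\sqrt{\lambda_2}$ and their rate is $\sqrt{\lambda_2}$. Wang et al. [4] obtain the same values exactly for gradient tracking with equal curvatures, and give certified rates for unequal ones. Liu et al. [3] apply a symmetric consensus matrix of mixing factor $\lambda$ a total of $\ell$ times to both iterates and gradients. They prove a local rate $\lambda^{\ell/2}$ per iteration. None of these exponents exceeds $1/2$ per exchange.

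The second distinction is between stationary methods, which repeat one fixed rule, and methods that run in phases, such as the finite-time scheme of [10]. Stationary methods can be described by transfer functions [7], [8], and exact worst-case rates are available for particular ones [5]. The lower bound of [6], stated for time-varying graphs, treats consensus and centralized optimization separately. With a known Hessian, that reasoning gives only the consensus rate. Oracle bounds such as [9] cannot give more on quadratic problems with a known Hessian, since an unrestricted method can simply average the gradients at the origin.

We study stationary methods preconditioned by the global Hessian, with one gradient and one exchange per iteration. Their coefficients may depend on a mixing bound and a heterogeneity bound $h$, but not otherwise on the network or the problem. Write $\rho$ for the optimal consensus rate. We obtain three results.

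1. For $h\ge 2^{20}+1$, no such method has a worst-case rate better than an explicit number $r_\star=\rho^\theta$, where $1/2<\theta\le0.7420\ldots$. This holds even with unlimited memory, an exactly known global Hessian and strongly convex quadratic local functions. For every $h>1$, the rate is at least $(1-4/\sqrt{h-1})\,r_\star$.
2. For every $h$, every rate above $r_\star$ is attained locally by a method that estimates the Hessian by consensus. Thus the square root can be beaten at any heterogeneity, and the first bound is exact.
3. For a fixed target rate in $(r_\star,1)$, a memory of $\Theta(\log h)$ vectors per node is necessary and sufficient within the class, as $h\to\infty$.

The lower bound starts from a classical idea of gain margin theory: robust stability forces a transfer function to omit a slit [11]. This idea was applied to centralized optimization in [12]. We combine it with a weighted Bernstein–Walsh argument, and solve the resulting extremal problem by comparing two Poisson kernels. The potential theory we use is in [13].

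Section II states the problem and defines $r_\star$. Section III describes the proposed method. Section IV proves the lower bound, and Section V selects the coefficients that approach it. Section VI gives numerical values and Section VII concludes.

## II. Problem statement

**Notation 1.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf I$ for the identity, and $A=\frac1I\mathbf 1\mathbf 1^\top$. Bold vectors stack the variables of the $I$ nodes, and $I\times I$ matrices act on the node index. The unit circle is $\mathbb T$. Integrals over it use normalized arc length.

### A. Networks, functions and methods

Fix $\lambda\in(0,1)$. A network is *admissible* if its matrix $W$, of any size, is doubly stochastic and $\|W-A\|\le\lambda$. We treat two cases together.

| Case | $K$ | $\rho$ | $w(\zeta)$ |
|---|---|---|---|
| Directed | closed disc of radius $\lambda$ | $\lambda$ | $\lambda/\zeta$ |
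| Undirected ($W=W^\top$) | $[-\lambda,\lambda]$ | $\lambda/(1+\sqrt{1-\lambda^2})$ | $\lambda(\zeta+1/\zeta)/2$ |

Here $\rho$ is the rate of plain consensus in the first case and of Chebyshev-accelerated consensus [15] in the second. In both cases,

$$\zeta w(\zeta)\text{ is a polynomial},\qquad w(\mathbb T)\subseteq K,\qquad w(\rho)=1.\tag{1}$$

Node $i$ holds $f^i:\mathbb R^N\to\mathbb R$. The nodes seek a local minimizer $x_\star$ of $f=\frac1I\sum_if^i$.

**Assumption 1.** Each $f^i$ is $C^3$ near $x_\star$, the matrix $H=\nabla^2f(x_\star)$ is positive definite, and

$$\Delta^i=H^{-1/2}\nabla^2f^i(x_\star)H^{-1/2}-\mathbf I\quad\text{satisfies}\quad\|\Delta^i\|\le h.$$

**Definition 1.** A *stationary method* is a sequence of real polynomials $G_1,G_2,\ldots$ with $\deg G_j\le j$. It generates

$$\mathbf x_k=-\sum_{j=1}^kG_j(W)\mathbf u_{k-j},\qquad u_k^i=H^{-1}\nabla f^i(x_k^i),\qquad k\ge0.\tag{2}$$

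Its *rate* is the supremum of $\limsup_k\|\mathbf x_k-\mathbf 1\otimes x_\star\|^{1/k}$ over all admissible networks and all quadratic problems, of any dimension, satisfying Assumption 1.

The method has *order* $m$ if it can be generated from a zero state of $m$ vectors per node by

$$\boldsymbol\xi_{k+1}=(\Phi_0\otimes\mathbf I+\Phi_1\otimes W)\,\mathrm{col}(\boldsymbol\xi_k,\mathbf u_k),\qquad\Phi_0,\Phi_1\in\mathbb R^{m\times(m+1)},$$

with $\mathbf x_k$ a fixed linear combination of the $m$ blocks of $\boldsymbol\xi_k$.

The degree condition says that a gradient evaluated $j$ iterations ago has been mixed at most $j$ times. Neither memory nor message size is restricted in (2). Our goal is to find the infimum of the rates of all stationary methods.

### B. The critical rate

Let

$$P(z)=\frac{1-|z|^2}{|1-z|^2},\qquad \Sigma(z)=2\sum_{n\ge1}\frac{\rho^{2n}(z^{-n}-z^n)}{1-\rho^{2n}},\qquad E(z)=\frac{\log|z|}{\log\rho}+\operatorname{Re}\Sigma(z).$$

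The function $P$ is the Poisson kernel. The function $E$ is harmonic for $\rho^2<|z|<\rho^{-2}$, vanishes on $\mathbb T$, and equals $P$ on $|z|=\rho$. In particular, $E\ge0$ between these two circles.

On $[\rho,1)$, $E$ decreases from $P(\rho)$ to $0$, while $P$ increases. Hence there is a unique $r_\star\in(\rho,1)$ with

$$2E(r_\star)=P(r_\star).\tag{3}$$

Define $\theta$ by $r_\star=\rho^\theta$. The next two facts are proved in the Appendix.

**Proposition 1.** *Let $\theta_\star=0.7420\ldots$ be the root in $(0,1)$ of $\tan(\pi t/2)=\pi t$. Then $1/2<\theta\le\theta_\star$. Moreover, $\theta\to1/2$ as $\rho\to0$, and $\theta\to\theta_\star$ as $\rho\to1$.*

**Lemma 1.** *We have $2E(z)\ge P(z)$ on the whole circle $|z|=r_\star$.*

## III. Proposed method

### A. Dynamic average consensus

Put $\tau=0$ in the directed case and $\tau=\rho^2$ in the undirected one. The *tracker* with input $\mathbf v_k$ has output $\mathbf v_k+\mathbf e_k$, where $\mathbf e_0=\mathbf e_{-1}=0$ and

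$$\mathbf e_{k+1}=(1+\tau)\left[W(\mathbf v_k+\mathbf e_k)-\mathbf v_k\right]-\tau\mathbf e_{k-1}.\tag{4}$$

This is dynamic average consensus [14] with the second-order acceleration of [15]. The state $\mathbf e_k$ always has zero average. With $q$ denoting the delay, the transfer function at an eigenvalue $w$ of $W$ is

$$C(q,w)=\frac{(1-q)(1-\tau q)}{1-(1+\tau)qw+\tau q^2},\qquad C(q,1)=1.\tag{5}$$

The denominator does not vanish for $|q|<1/\rho$ and $w\in K$. Indeed, it is $1-qw$ in the directed case, and it equals $(1-\rho q\zeta)(1-\rho q/\zeta)$ at $w=w(\zeta)$ in the undirected one.

### B. The proposed method

A *filter of length $n$* is a real polynomial $S(q,w)=\sum_{j=1}^nS_j(w)q^j$ with $\deg S_j\le j$ and $S(1,1)=1$.

Let $y_k^i$, $g_k^i$ and $H_k^i$ be the outputs of trackers with inputs $x_k^i$, $\nabla f^i(x_k^i)$ and $\nabla^2f^i(x_k^i)$. Each node forms a Newton point, and these points are filtered:

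$$s_k^i=y_k^i-(H_k^i)^{-1}g_k^i,\qquad\mathbf x_k=\sum_{j=1}^nS_j(W)\mathbf s_{k-j}.\tag{6}$$

One exchange per iteration suffices. The nodes store $W^l\mathbf s_{k-l}$ for $1\le l\le n$, and update all these vectors by a single multiplication by $W$. Since $q^jw^l=q^{j-l}(qw)^l$, the remaining operations are local delays, which need $n$ accumulators.

When $H_k^i$ is replaced by $H$ and the initial state is zero, (6) is a stationary method. A single tracker with input $\mathbf x_k-\mathbf u_k$ then produces $\mathbf s_k$, so the order is at most $2n+2$.

### C. Comparison with similar algorithms

The Hessian estimation error does not enter the linearized dynamics of the iterates and gradient estimates in [1]; see its Proposition 1. For a constant step size $\alpha$, these dynamics are those of a stationary method of order two, with

$$\sum_jG_j(w)q^j=\frac{\alpha qw(1-q)}{(1-qw)^2}.$$

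Definition 1 also covers the addition of momentum, delays, and further linear trackers. Measuring the rate from a zero state only strengthens a lower bound, since that rate is at most the spectral radius of the error dynamics.

Newton–Raphson consensus [2] is outside the class. It tracks $\nabla^2f^i(x)x-\nabla f^i(x)$, which is constant for a quadratic function. With unit step size and the tracker (4), it therefore solves quadratic problems at rate $\rho$. Theorem 1 will show that exact knowledge of the global Hessian cannot replace this use of the local ones.

### D. Transfer function representation

We use the coordinates $H^{1/2}x$ from now on, so that $H=\mathbf I$. This does not change the form of (2) or (6). Put $\boldsymbol\Delta=\mathrm{diag}(\Delta^1,\ldots,\Delta^I)$. Since $\sum_i\Delta^i=0$,

$$A\boldsymbol\Delta A=0.\tag{7}$$

A quadratic problem has $\mathbf u_k=(\mathbf I+\boldsymbol\Delta)\mathbf x_k-\mathbf c$ and $\mathbf 1\otimes x_\star=A\mathbf c$, where $\mathbf c$ is arbitrary.

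**Lemma 2.** *Let $G=\sum_jG_j(w)q^j$ and $T=G/(1+G)$. Then $T=\sum_{j\ge1}T_j(w)q^j$ with $\deg T_j\le j$. On a quadratic problem, the formal series $\hat{\mathbf x}=\sum_k\mathbf x_kq^k$ satisfies*

$$(1-q)\hat{\mathbf x}=\left(\mathbf I+T(q,W)\boldsymbol\Delta\right)^{-1}T(q,W)\,\mathbf c.\tag{8}$$

*Proof.* The degree condition is preserved by products, and $T=G-G^2+\cdots$. Equation (2) gives $(\mathbf I+G)\hat{\mathbf x}=-G\boldsymbol\Delta\hat{\mathbf x}+G\mathbf c/(1-q)$. Multiply by $(\mathbf I+G)^{-1}$ and rearrange. ∎

For the stationary form of (6) we have $\hat{\mathbf x}=SC(\hat{\mathbf x}-\hat{\mathbf u})$, and so $T=SC$.

## IV. A limit on the convergence rate

**Notation 2.** In this section $D=h-1>0$, and

$$D_0=\left[\frac{8(1-\rho^2)^2}{(1-r_\star^2)(1-\rho^2/r_\star^2)}\right]^{2/\theta}.$$

**Theorem 1.** *If $D\ge D_0$, every stationary method has rate at least $r_\star$. We have $D_0\le2^{20}$ for every $\rho$. For arbitrary $D>0$, every stationary method has rate at least $(1-4/\sqrt D)\,r_\star$. Both bounds remain valid if the local quadratic functions are required to be strongly convex.*

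The proof uses three lemmas. The first constrains the response of the method on the disagreement modes. The second transfers that constraint to the consensus mode. The third compares the result with the requirement of converging to the correct point.

**Lemma 3.** *Suppose the rate on problems with strongly convex local functions is at most $r\in(0,1)$. Put $a(q)=T(q,1)$ and $b_\zeta(q)=T(q,w(\zeta))$ for $\zeta\in\mathbb T$. Then, for $|q|<1/r$:*

*(a) The series $a(q)$ and $\sum_j\max_{\zeta\in\mathbb T}|T_j(w(\zeta))|\,|q|^j$ converge. Also, $a(1)=1$ and $b_\zeta(1)=0$.*

*(b) For all $\gamma\in[0,1]$ and $\zeta\in\mathbb T$,*

$$1+D\,b_\zeta(q)\left(1-\gamma a(q)\right)\notin(-\infty,0].$$

*(c) $D|b_\zeta(q)|\le4r|q|/(1-r|q|)^2$.*

*Proof.* First let $\zeta\ne1$ be a root of unity of order $n_1$, and choose an integer $n_2>D+1$.

*The network.* Label the nodes by $i=(i_1,i_2)\in\mathbb Z_{n_1}\times\mathbb Z_{n_2}$. Let $(\Pi v)(i_1,i_2)=v(i_1+1,i_2)$ and

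$$W=(1-\lambda)A+w(\Pi).$$

This matrix is doubly stochastic, and it is symmetric in the undirected case. It is admissible because $W-A=w(\Pi)(\mathbf I-A)$. The functions

$$\chi_0=1,\qquad\chi_l(i)=\zeta^{i_1}e^{2\pi\sqrt{-1}\,li_2/n_2},\quad1\le l\le n_2,$$

are mutually orthogonal, and $W\chi_l=w(\zeta)\chi_l$ for $l\ge1$.

*The functions.* Identify $\mathbb R^{2n_2+2}$ with $\mathbb C^{n_2+1}$, with coordinates numbered from $0$. Hermitian matrices then represent real symmetric ones. Since (2) has real coefficients, (8) holds for complex vectors.

For $d\in[0,D]$, let $\Gamma$ be the symmetric matrix with zero diagonal and

$$\Gamma_{0l}=\sqrt{\gamma d/n_2},\qquad\Gamma_{ll'}=\frac d{n_2-1}\qquad(l,l'\ge1,\ l\ne l').$$

On the plane with orthonormal basis $(1,0,\ldots,0)$ and $(0,1,\ldots,1)/\sqrt{n_2}$, it acts as

$$\Gamma_2=\begin{bmatrix}0&\sqrt{\gamma d}\\\sqrt{\gamma d}&d\end{bmatrix}.$$

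On the orthogonal complement it acts as $-d/(n_2-1)$. All its eigenvalues therefore lie in $(-1,d+1)$.

Set $\Lambda_i=\mathrm{diag}(\chi_0(i),\ldots,\chi_{n_2}(i))$ and $\Delta^i=\Lambda_i\Gamma\Lambda_i^*$. Orthogonality of the $\chi_l$ gives $\sum_i\Delta^i=0$. The Hessians $\mathbf I+\Delta^i$ are positive definite and satisfy Assumption 1.

*The constraint.* Consider the stacked vectors $(\Lambda_iv)_i$ with $v$ in the above plane. They form a space invariant under both $W$ and $\boldsymbol\Delta$. On it, $W$ acts as $\mathrm{diag}(1,w(\zeta))$ and $\boldsymbol\Delta$ acts as $\Gamma_2$.

By the hypothesis on the rate, $(1-q)\hat{\mathbf x}$ converges for $|q|<1/r$, and its value at $q=1$ is $A\mathbf c$. Taking $d=0$ in (8) shows that $a$ and $b_\zeta$ converge in this disc, with $a(1)=1$ and $b_\zeta(1)=0$.

For general $d$, put $B=\mathrm{diag}(a,b_\zeta)$. By (8), $Y=(\mathbf I+B\Gamma_2)^{-1}B$ converges in the same disc. The identity $(\mathbf I+B\Gamma_2)(\mathbf I-Y\Gamma_2)=\mathbf I$ then gives

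$$\det(\mathbf I+B\Gamma_2)=1+d\,b_\zeta(1-\gamma a)\ne0.\tag{9}$$

As $d$ ranges over $[0,D]$, this is exactly (b).

By (b) with $\gamma=0$, the principal root $\sqrt{1+Db_\zeta}$ is analytic, has positive real part, and equals $1$ at the origin. By Schwarz's lemma it has the form $(1+\omega)/(1-\omega)$ with $|\omega(q)|\le r|q|$. Thus $Db_\zeta=4\omega/(1-\omega)^2$, which proves (c).

*Other values of $\zeta$.* By (c) and Cauchy's estimate, $|T_j(w(\zeta))|=O(R^{-j})$ for every $R<1/r$, uniformly over the roots of unity considered. These are dense, so the estimate holds on all of $\mathbb T$. Statements (a) and (c) follow by continuity. By Hurwitz's theorem, (9) also extends to all $\zeta$, because its left side equals $1$ at the origin. ∎

**Lemma 4.** *Under the hypothesis of Lemma 3, fix $|q|<1/r$. There is a function $\beta$, analytic in the unit disc and continuous on its closure, with*

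$$\beta(\zeta)=b_\zeta(q\zeta)\quad(\zeta\in\mathbb T),\qquad\beta(\rho)=a(\rho q).$$

*Proof.* Take $\beta(\zeta)=\sum_jq^j\zeta^jT_j(w(\zeta))$. By (1) and the degree condition, every term is a polynomial in $\zeta$. The series converges uniformly on $\mathbb T$ by Lemma 3(a), and hence on the closed disc. Finally, $w(\rho)=1$. ∎

**Lemma 5.** *Let $a$ be analytic near the closed unit disc, with $a(r_\star)=1$. Let $\phi$ be the harmonic extension of $\max(0,\log|a|)$ from $\mathbb T$. Let $V\ge0$ be harmonic in the disc and continuous on its closure, and let $\kappa\in\mathbb R$. If*

$$\log|a(\rho z)|+\phi(\rho z)\le V(z)-\kappa\qquad(z\in\mathbb T),\tag{10}$$

*then $\theta\kappa\le V(\rho/r_\star)$.*

*Proof.* Put $\Psi(z)=\int_{\mathbb T}E(z\bar\eta)\phi(\eta)\,d\eta$. This function is harmonic in the annulus $\rho<|z|<1$. It vanishes on the outer circle and equals $\phi$ on the inner one. We claim that, in the annulus,

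$$\log|a(z)|+\phi(z)\le2\phi(z)-2\Psi(z)+V(\rho/\bar z)-\kappa\frac{\log|z|}{\log\rho}.$$

On the outer circle this follows from $\log|a|\le\phi$ and $V\ge0$. On the inner circle it is (10). The left side is subharmonic and the right side is harmonic, so the maximum principle proves the claim.

At $z=r_\star$ we obtain

$$\theta\kappa\le V(\rho/r_\star)+\phi(r_\star)-2\Psi(r_\star).$$

The last two terms add up to $\int_{\mathbb T}(P-2E)(r_\star\bar\eta)\phi(\eta)\,d\eta$. This is nonpositive by Lemma 1, since $\phi\ge0$. ∎

*Proof of Theorem 1.* Suppose the rate is at most $r$, where $0<r<r_\star$. Regard $a$ and $b_\zeta$ as functions of $z=r_\star q$. They are analytic for $|z|<r_\star/r$, and satisfy $a(r_\star)=1$ and $b_\zeta(0)=b_\zeta(r_\star)=0$.

*Step 1: a common majorant.* Using principal roots, define

$$R_0=\sqrt{1+Db_\zeta},\qquad R_1=\sqrt{1+Db_\zeta(1-a)},\qquad p_\zeta=R_0+R_1.$$

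By Lemma 3, $p_\zeta(z)$ is analytic in $z$, jointly continuous in $(\zeta,z)$, and has positive real part. Also $p_\zeta(0)=p_\zeta(r_\star)=2$.

By Lemma 3(b), the segment from $R_0^2$ to $R_1^2$ avoids $(-\infty,0]$. The principal arguments of its endpoints therefore differ by less than $\pi$, so $\operatorname{Re}(R_0\bar R_1)>0$. It follows that $|R_0|\le|p_\zeta|$ and $|R_0-R_1|\le|p_\zeta|$. Since $Db_\zeta=R_0^2-1$ and $Dab_\zeta=(R_0-R_1)p_\zeta$,

$$D|b_\zeta|\max(1,|a|)\le1+|p_\zeta|^2\le|1+p_\zeta|^2.\tag{11}$$

*Step 2: passage to the consensus mode.* Let $\phi$ be as in Lemma 5. Fix $z\in\mathbb T$, and take $\beta$ from Lemma 4 with $q=z/r_\star$. The function $\zeta\mapsto\log|\beta(\zeta)|+\phi(z\zeta)$ is subharmonic. By (11), on $\mathbb T$ it is at most $2\log|1+p_\zeta(z\zeta)|-\log D$.

Bounding its value at $\zeta=\rho$ by the Poisson integral gives (10) with $\kappa=\log D$ and

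$$V(z)=2\int_{\mathbb T}\log|1+p_\zeta(z\zeta)|\,P(\rho\bar\zeta)\,d\zeta.$$

This function is harmonic and nonnegative near the closed disc. With $\sigma=\rho/r_\star$, Lemma 5 yields

$$\theta\log D\le V(\sigma).\tag{12}$$

*Step 3: the exact bound.* For $|z|<1$, put $\delta=|z-r_\star|/|1-r_\star z|$. The Schwarz–Pick lemma and $p_\zeta(r_\star)=2$ give $|p_\zeta(z)|\le2(1+\delta)/(1-\delta)$. Hence

$$|1+p_\zeta(z)|\le\frac{3+\delta}{1-\delta}<\frac8{1-\delta^2}=\frac{8|1-r_\star z|^2}{(1-r_\star^2)(1-|z|^2)}.$$

Set $z=\sigma\zeta$ and use $\int_{\mathbb T}\log|1-\rho\zeta|\,P(\rho\bar\zeta)\,d\zeta=\log(1-\rho^2)$. We find $V(\sigma)<\theta\log D_0$. By (12), $D<D_0$. This proves the first assertion.

*Step 4: the size of $D_0$.* The inequality $1-x^t\ge t(1-x)$, valid for $x,t\in[0,1]$, bounds the bracket in $D_0$ by $8/(\theta(1-\theta))$. This is at most $32^{2\theta}$ for $\theta\in[1/2,3/4]$: the inequality holds at both endpoints, and the logarithm of its left side is convex. Proposition 1 now gives $D_0\le32^4=2^{20}$.

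*Step 5: arbitrary $D$.* Put $t=r/r_\star$. Schwarz's lemma on $|z|<1/t$, with $p_\zeta(0)=2$, gives $|1+p_\zeta|\le4/(1-t)$ on $\mathbb T$. Thus (10) also holds with $V=0$ and $\kappa=\log\left(D(1-t)^2/16\right)$. Lemma 5 gives $\kappa\le0$, that is, $t\ge1-4/\sqrt D$. ∎

The same lemmas limit what can be done with little memory.

**Proposition 2.** *If a stationary method of order $m$ has rate at most $r\in(0,1)$, then*

$$m\ge\frac{\log(D/8)}{\log\left(3/(\rho(1-r))\right)}.$$

*Proof.* We return to the variable $q$. Lemma 3(c) gives $|b_\zeta|\le8/D$ for $|q|\le1/2$. By Lemma 4 and the maximum principle, $|a|\le8/D$ for $|q|\le\rho/2$.

The function $a$ is rational of degree at most $m$ and has no poles in $|q|<1/r$. So $a=Q/\prod_{l=1}^m(1-\mu_lq)$, with $\deg Q\le m$ and $|\mu_l|\le r$. Then $|Q|\le(8/D)(3/2)^m$ on $|q|=\rho/2$.

The maximum principle for $Q/q^m$ outside that circle gives $|Q(1)|\le(8/D)(3/\rho)^m$. On the other hand, $a(1)=1$ gives $|Q(1)|\ge(1-r)^m$. ∎

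## V. Filter selection for fast local convergence

The state of (6) consists of the last $n$ Newton points and the zero-average variables $\mathbf e_k,\mathbf e_{k-1}$ of the three trackers. At its *equilibrium*, all Newton points equal $x_\star$ and the tracker outputs are $x_\star$, $0$ and $H$.

**Theorem 2.** *Let $r\in(r_\star,1)$. For every $h\ge0$ there is a filter of length $O(\log(h+2))$, with the implied constant depending only on $\rho$ and $r$, such that:*

*(a) The stationary form of (6) has rate at most $r$.*

*(b) For every admissible network and all functions satisfying Assumption 1, the equilibrium of (6) has a neighborhood from which $\|x_k^i-x_\star\|=O(r^k)$ for all $i$.*

The construction is guided by Lemma 5. Above $r_\star$, its proof fails when $\phi$ is concentrated near $z=1$. We therefore let the consensus response be very large near that point, and make the disagreement response correspondingly small there.

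**Lemma 6.** *Let $r\in(r_\star,1)$ and $0<\epsilon\le1/2$. There is a filter of length $O(\log(1/\epsilon))$ such that*

$$|S(q,w)|\le\epsilon,\qquad|S(q,1)S(q,w)|\le\epsilon\qquad(|q|\le1/r,\ w\in K).\tag{13}$$

*Proof.* Fix $r_\star<r_0<r_1<r$. All constants below depend only on these numbers and $\rho$. For a large integer $m$, put $\nu=m\log(1/\rho)$ and

$$X(z)=\exp\left(-\frac\nu2\,\frac{1+z}{1-z}\right),\qquad F(z)=z^mX(z)^{-2}e^{-\nu\Sigma(z)}.$$

Then $|X|=e^{-\nu P/2}\le1$ in the unit disc. The function $F$ is analytic for $\rho^2<|z|<1$, and $|F|=e^{\nu(P-E)}$.

Since $|F|=1$ on $|z|=\rho$, its Laurent coefficients, which are real, satisfy $|F_j|\le\rho^{-j}$ for all $j\in\mathbb Z$. Put $Z(z)=\sum_{j\ge0}F_jz^j$. For $\rho<|z|<1$,

$$|Z-F|\le\frac\rho{|z|-\rho},\qquad|X^2Z|\le e^{-\nu E}+\frac\rho{|z|-\rho}\le\frac{|z|}{|z|-\rho}.\tag{14}$$

Because $r_0>r_\star$, the number $c_0=P(r_0)/2-E(r_0)$ is positive. Both $X(r_0)$ and $F(r_0)$ are positive, so

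$$M:=X(r_0)Z(r_0)\ge e^{c_0\nu}-O(1).$$

Let $\pi_j(w)=w^j$ in the directed case. In the undirected case, let $\pi_j$ be the Chebyshev polynomial of degree $j$ for $[-\lambda,\lambda]$, normalized by $\pi_j(1)=1$. In both cases $|\pi_j|\le2\rho^j$ on $K$. Define

$$S^\infty(q,w)=\frac qM\,X(r_0q)\sum_{j\ge0}F_j\,\pi_j(w)\,(r_0q)^j.$$

For $w\in K\cup\{1\}$ this is analytic in $|q|<1/r_0$. It has no constant term, and its coefficient of $q^j$ is a real polynomial in $w$ of degree less than $j$. Also $S^\infty(1,1)=1$.

On $|q|=1/r$, with $z=r_0q$ and $w\in K$,

$$|S^\infty(q,w)|\le\frac{2|X(z)|}{M(r-r_0)},\qquad|S^\infty(q,1)|=\frac{|X(z)Z(z)|}{Mr}.$$

By (14), both expressions in (13) are $O(e^{-c_0\nu})$ for $S^\infty$ on this circle. The maximum principle extends the bounds to its interior.

It remains to truncate. By (14) and $|F|\le e^{\nu P}$, there is $c_1>0$ such that $|S^\infty|\le e^{c_1\nu}$ for $|q|\le1/r_1$, $w\in K\cup\{1\}$ and large $m$. By Cauchy's estimate, the terms of degree above $n$ contribute $O(e^{c_1\nu}(r_1/r)^n)$ on $|q|\le1/r$.

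Some $n=O(\nu)$ makes this error at most $e^{-(c_0+c_1)\nu}$. The truncation then satisfies both bounds $O(e^{-c_0\nu})$, and its value at $(1,1)$ tends to $1$. Divide by that value, and take $m$ of order $\log(1/\epsilon)$. ∎

*Proof of Theorem 2.* Since $r>\rho$, there is $c_2\ge1$ with $|C(q,w)|\le c_2$ for $|q|\le1/r$ and $w\in K$. Apply Lemma 6 with $\epsilon=1/(2c_2(h+1)^2)$, and put $T=SC$.

On consensus vectors, $T(q,W)$ acts as the scalar $a=S(q,1)$. On zero-average vectors it acts as an operator $\tilde T$ with $\|\tilde T\|\le\max_{w\in K}|T(q,w)|$. In the undirected case this is the spectral theorem. In the directed case it is von Neumann's inequality: if $\|B\|\le\lambda$ and $\varphi$ is analytic near the disc $|w|\le\lambda$, then $\|\varphi(B)\|\le\max_{|w|\le\lambda}|\varphi(w)|$. Thus $\|\tilde T\|$ and $|a|\|\tilde T\|$ are both at most $c_2\epsilon$.

We claim that

$$\mathbf I+T(q,W)\boldsymbol\Delta\ \text{ is invertible for }|q|\le1/r.\tag{15}$$

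We eliminate the consensus component, as is done for gradient tracking in [4, Lemma 3]. Suppose $\mathbf x=-T\boldsymbol\Delta\mathbf x$, and write $\bar{\mathbf x}=A\mathbf x$ and $\tilde{\mathbf x}=\mathbf x-\bar{\mathbf x}$. By (7), $\bar{\mathbf x}=-aA\boldsymbol\Delta\tilde{\mathbf x}$. Therefore

$$\|\tilde{\mathbf x}\|\le\|\tilde T\|\,h(1+|a|h)\|\tilde{\mathbf x}\|\le\tfrac12\|\tilde{\mathbf x}\|.$$

Hence $\mathbf x=0$, which proves (15).

(a) By (15), the right side of (8) is analytic near the closed disc $|q|\le1/r$. By (5), $T(1,W)=A$. By (7), the value of (8) at $q=1$ is then $A\mathbf c$. So $\hat{\mathbf x}-A\mathbf c/(1-q)$ is analytic near the same disc, and its coefficients are $O(r^k)$.

(b) The state update is $C^1$ near the equilibrium. Suppose its Jacobian there has an eigenvalue $1/q$ with $0<|q|\le1/r$. Consider the corresponding mode of the linearized recursion, and denote its amplitudes by the names of the variables. For each tracker, (4) gives

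$$\left(\mathbf I-(1+\tau)qW+\tau q^2\mathbf I\right)\mathbf e=(1+\tau)q(W-\mathbf I)\mathbf v.$$

The matrix on the left is invertible on zero-average vectors. So $\mathbf e$ is determined linearly by $\mathbf v$, and the output is $C(q,W)\mathbf v$.

The gradient estimate vanishes at the equilibrium, so the Hessian estimate does not enter the linearization of $\mathbf s$. Therefore

$$\mathbf s=C\mathbf x-C(\mathbf I+\boldsymbol\Delta)\mathbf x,\qquad\mathbf x=S\mathbf s=-T\boldsymbol\Delta\mathbf x.$$

By (15), $\mathbf x=0$. Then $\mathbf s$ and all tracker amplitudes vanish, which is impossible for an eigenvector.

The Jacobian thus has spectral radius less than $r$. In a suitable norm, the update contracts a neighborhood of the equilibrium by the factor $r$. ∎

**Remark 1.** To enter the neighborhood in (b), it suffices to hold the iterates close to $x_\star$ until the trackers settle. The theorem concerns the asymptotic rate only. The filters may be long and have large coefficients, and we make no claim about the transient or the size of the neighborhood.

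**Remark 2.** Allowing $\ell$ exchanges per gradient means $\deg G_j\le\ell j$. Both theorems then hold with $\rho^\ell$ in place of $\rho$. For the lower bound, replace $q\zeta$ and $z\zeta$ by $q\zeta^\ell$ and $z\zeta^\ell$ in Lemma 4 and the proof of Theorem 1. For the upper bound, replace $W$ by $\pi_\ell(W)$, since that proof does not use nonnegativity of the entries. By Proposition 1, the exponent per exchange never exceeds $\theta_\star$ at large heterogeneity, and it tends to $1/2$ as $\ell\to\infty$.

## VI. A numerical example

Solving (3) gives the following rounded values.

| $\rho$ | $r_\star$ | $\sqrt\rho$ | $\theta$ |
|---|---|---|---|
| 0.1 | 0.212 | 0.316 | 0.67 |
| 0.5 | 0.601 | 0.707 | 0.73 |
| 0.9 | 0.925 | 0.949 | 0.74 |

The directed ring of 30 nodes used in [1] has $\|W-A\|\approx0.9842$. For this mixing bound, one decimal digit of accuracy asymptotically costs about 145 iterations of plain consensus, and about 289 iterations at the square-root rate. The limit given by Theorems 1 and 2 is about 195 iterations.

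We have not optimized the threshold $D_0$. It tends to $4096$ as $\rho\to0$, and to about $2.3\times10^4$ as $\rho\to1$.

## VII. Conclusion

For stationary methods preconditioned by the global Hessian, and heterogeneity bounds above an absolute constant, the optimal worst-case rate is the root $r_\star$ of (3). It lies strictly between the consensus rate and its square root. Further heterogeneity costs logarithmic memory but no further asymptotic speed. To go faster one must leave the class, for example by using local Hessians or time-varying coefficients. The exact optimum below the heterogeneity threshold remains open.

## Appendix: Poisson kernel estimates

*Proof of Lemma 1.* Write $r=r_\star$. On the circle of radius $r$, $P(r\eta)=c/(B-\operatorname{Re}\eta)$, where $B=(1+r^2)/(2r)>1$ and $c>0$. For $\eta,\xi\in\mathbb T$ with real parts $u$ and $v$, convexity of $1/x$ gives

$$\frac{P(r\eta\xi)+P(r\eta\bar\xi)}2\ge\frac c{B-uv}\ge\frac{P(r\eta)P(r\xi)}{P(r)}.\tag{16}$$

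The second inequality follows from

$$(B-u)(B-v)-(B-1)(B-uv)=B(1-u)(1-v)\ge0.$$

Next, represent the harmonic function $z\mapsto E(\eta z)$ at $z=r$ by its boundary values on the annulus $\rho<|z|<1$. This expresses $E(r\eta)$ as an integral of $P(\rho\eta\xi)$ against a positive measure in $\xi$. That measure is independent of $\eta$ and invariant under conjugation. The Poisson formula also gives

$$P(\rho\eta')=\int_{\mathbb T}P(r\eta'\xi)\,P(\rho\bar\xi/r)\,d\xi\qquad(\eta'\in\mathbb T).$$

Combining the two representations, we obtain a positive measure $\mu$, invariant under conjugation, with $E(r\eta)=\int P(r\eta\xi)\,d\mu(\xi)$ for all $\eta\in\mathbb T$. Integrating (16) against $\mu$ and using (3),

$$E(r\eta)\ge P(r\eta)\frac{E(r)}{P(r)}=\frac{P(r\eta)}2.\qquad∎$$

*Proof of Proposition 1.* At $r=\sqrt\rho$,

$$2E(r)=1+4\sum_{n\ge1}\frac{r^{3n}}{1+r^{2n}}<1+2\sum_{n\ge1}r^n=P(r).$$

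So $r_\star<\sqrt\rho$, that is, $\theta>1/2$. As $\rho\to0$, we have $P(r_\star)\to1$ and $0\le\Sigma(r_\star)\le\Sigma(\rho)=2\rho/(1-\rho)\to0$. Then (3) gives $\theta\to1/2$.

Put $L=\log(1/\rho)$ and $y=\theta L$. The function $P-E$ is the Poisson kernel of the annulus for its outer circle. Lifting the punctured disc to a half-plane and the annulus to a strip gives

$$P(r_\star)=\sum_{k\in\mathbb Z}\frac{2y}{y^2+(2\pi k)^2},\qquad(P-E)(r_\star)=\sum_{k\in\mathbb Z}\frac{(\pi/L)\sin\pi\theta}{\cosh(2\pi^2k/L)-\cos\pi\theta}.$$

By (3), the ratio of the second sum to the first is $1/2$. The ratio of their terms with $k=0$ is $J(\theta)=\frac{\pi\theta}2\cot\frac{\pi\theta}2$. No other pair of corresponding terms has a larger ratio, because $\cosh x\ge1+x^2/2$ and $1-\cos x\le x^2/2$ imply

$$\cosh(2\pi^2k/L)-\cos\pi\theta\ge(1-\cos\pi\theta)\left(1+(2\pi k/y)^2\right).$$

For a lower bound on the ratio, keep only $k=0$ in the second sum and use $P(r_\star)=\coth(y/2)$. Together, these estimates give

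$$J(\theta)\,\frac{\tanh(y/2)}{y/2}\le\frac12\le J(\theta).$$

The function $J$ is strictly decreasing on $(0,1)$, and $J(\theta_\star)=1/2$. Hence $\theta\le\theta_\star$. As $\rho\to1$ we have $y\to0$, and so $\theta\to\theta_\star$. ∎
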